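# Optimal convergence rates for interactive model-based search in real time

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Garcia (J Glob Optim 67:135–149, 2017) consider $M$ parallel threads that draw the starting points of local searches from a class $\mathfrak G$ of densities, and they bound the probability that no new minimum is found in real time. We determine the best possible rate of decay of this probability. If $B(J)$ is the union of the basins of a set $J$ of non-global minima, the optimal asymptotic factor per time slot is $(\inf_{g\in\mathfrak G}\int_{B(J)}g)^M$. For every class $\mathfrak G$, an acceptance-rejection scheme attains this factor for all $J$ at once. It does so under the hypotheses of Sun and Garcia, namely bounded search times and knowledge of the visited basins. Both can be dropped if the basins are open and the search time is locally bounded, up to a null set. Under the original hypotheses and with unrestricted starting points, we also obtain worst-case results in finite time. Given the number of minima, the volume of the global basin and the longest search time, we find the minimax expected time up to absolute constants. We also find the exact exponent in $M$ of the minimax failure probability, when the number of usable sampling slots is at most the number of non-global minima. As in the earlier work, only time spent in local searches is counted.

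**Keywords** Model-based search · Parallel algorithms · Reactive resource allocation · Minimax rates

## 1 Introduction and literature review

We study multi-start global optimization on $M$ parallel threads. Each thread draws a starting point, or seed, from a probability density called a model, and runs a local search from it. Models belong to a class $\mathfrak G$ and are revised as results arrive, as in [3]. Wang and Garcia [2] coupled the threads through a test that rejects similar models. Sun and Garcia [1] moved this scheme to real time. In their setting the threads interact after each slot of fixed length, and a search may need up to $\bar n+1$ slots. They continue promising searches and steer the models away from visited basins and slow seeds. Their main result [1, Theorem 2] bounds the probability of remaining in a joint state of information $\mathbf J$ for $n>\bar n$ slots by

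$$(\lambda^*_{\mathbf J})^{\,n-\bar n},\tag{1}$$

where $\lambda^*_{\mathbf J}$ is the one-slot holding probability of the scheme that does not react to incomplete searches.

The rate in (1) is therefore that of the non-reactive scheme. The bound leaves open how much reaction can gain, and how much additional threads can shorten the time to a global minimum. It also requires bounded search times, and the scheme uses the visited basins as known sets.

Avoiding repeated descents into one basin is the purpose of clustering methods [4] and of repelling restarts, which are evaluated experimentally in [5]. The allocation of time among runs is studied in [6–8], where the runs are independent copies of one procedure. Bubeck, Ernst and Garivier [9] choose sequentially among finitely many unknown distributions in order to discover new items. Their benchmark policy selects the distribution with the largest undiscovered mass, and our acceptance test is a softened form of that rule.

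The closest work on the number of parallel rounds is filtering [10] and Sample-and-Prune [11]. These methods repeatedly sample from what remains and discard what the sample covers. The principle that $n$ rounds need only an $n$-th root of the one-round sample size is already present there. We obtain the exact exponent in this trade-off for basins of attraction, allow searches of unequal length, and prove matching lower bounds. Our proof uses a standard exponential martingale and a telescoping total weight, as in the weighted majority method [12]. The term $1+\ln(1/\mu(A))$ in Theorem 1 is familiar from pure adaptive search [13].

In our scheme the threads share one unexplored region, and a candidate model is accepted when several trial points drawn from it all land in that region. Theorem 1 gives a finite-time bound for any class $\mathfrak G$. Theorem 2 shows that the scheme, run in stages, has the best asymptotic rate available to any scheme that samples from $\mathfrak G$, even one that knows the problem. This rate is never worse than that of (1). For the positive densities of [1], it is strictly better whenever the seeds in undiscovered basins that need more than one slot have positive volume. The theorem holds under the hypotheses of [1]. Under a local regularity condition (Assumption 3) it holds with no basin information and no uniform bound on search times.

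Theorem 3 treats unrestricted seeds, with basin information and searches of at most $D$ slots. Suppose there are at most $N$ non-global minima and the global basin has relative volume at least $\varepsilon$. For $n\le N$, the minimax probability of failure after $n+D-1$ slots is

$$(1-\varepsilon^{1/n})^{nM}$$

up to a factor polynomial in $M$. The corresponding value for $nM$ independent uniform seeds is $(1-\varepsilon)^{nM}$. The theorem also gives the minimax expected time for all $N,\varepsilon,D,M$, up to absolute constants.

Section 2 describes one thread. Section 3 introduces the interactive scheme and proves the three theorems. Section 4 evaluates the bounds on two examples, and Sect. 5 concludes.

## 2 Single-thread search in real time

Let $\Omega\subset\mathbb R^d$ be a bounded Borel set of positive volume, with uniform distribution $\mu$. The continuous objective $f$ has a nonempty set $X^*$ of global minima and a finite set $X$ of other local minima. A deterministic local search started at $x$ returns a minimum after time $T(x)<\infty$. The basin $B(y)$ is the set of seeds that lead to $y$, and $B(J)=\bigcup_{y\in J}B(y)$. The output of the search and $T$ are taken to be Borel functions.

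**Assumption 1** The basins $B(y)$, $y\in X\cup X^*$, partition $\Omega$.

Time is divided into slots of length $T_0$. A search from $x$ needs $s(x)=\max\{1,\lceil T(x)/T_0\rceil\}$ slots, and $\mathfrak C=\{x:s(x)=1\}$. As in [1], no time is charged for selecting models or drawing seeds.

Assumption 1 is in force throughout. The next two assumptions are alternatives, and only the first appears in [1].

**Assumption 2** $\bar n=\sup_x\lfloor T(x)/T_0\rfloor<\infty$. In particular, $s(x)\le\bar n+1$.

**Assumption 3** Almost every point has a neighbourhood in $\Omega$ on which $T$ is bounded and which is contained in $B(X^*)$ or in a single $B(y)$, $y\in X$.

For example, Assumption 3 holds if the search iterates a continuous map at bounded cost per step and stops on entering one of several disjoint, open, forward-invariant neighbourhoods of the minima.

### 2.1 Basic iteration and reaction to incomplete searches

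The thread keeps an *unexplored region* $U$, initially $\Omega$, from which it removes cells of a partition. We use two partitions.

* The *basin partition* has the cells $B(y)\cap\mathfrak C$ and $B(y)\setminus\mathfrak C$, for $y\in X\cup X^*$. The cell of a seed is taken to be known after its first slot. The reference density in [1, Sect. 3.1] uses this same information.
* The *grid of mesh $1/k$* consists of the intersections of $\Omega$ with the half-open lattice cubes of side $1/k$. It requires no information about the problem.

Let $\mathfrak G$ be a class of probability densities on $\Omega$, and write $g(S)=\int_Sg$. Fix a distribution $\pi$ on $\mathfrak G$, called the *proposal*, and integers $\gamma,D\ge1$. One slot proceeds as follows.

1. If the thread is free, it draws a model $g$ from $\pi$ and $\gamma$ independent trial points from $g$. It repeats this until all trial points lie in $U$. It then draws a fresh seed from the accepted model and starts a search. If acceptance has probability zero, the test is skipped.
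2. The current search runs for one slot.
3. A seed drawn in this slot is called *new* if it lies in $U$. In that case its cell is removed from $U$, and its search is kept until it is complete or has received $D$ slots. A search from any other seed is dropped. Every minimum returned is recorded.

When seeds are unrestricted we also allow the *uniform proposal*, under which $g$ is the point mass at a $\mu$-distributed point. Step 1 then produces a uniform seed in $U$.

### 2.2 The law of an accepted seed

Define

$$W(S)=\int g(S)^\gamma\,\pi(dg).$$

This set function is increasing and $W(\Omega)=1$. If $W(U)>0$, the seed in step 1 has law

$$\nu_U(S)=\frac1{W(U)}\int g(U)^\gamma g(S)\,\pi(dg).$$

**Lemma 1** *Let $A\subseteq S\subseteq U$ and $W(A)>0$. Put $\theta=1$ for the uniform proposal and $\theta=W(A)^{1/\gamma}$ otherwise. Then*

$$\nu_U(S)\ge\theta\,\frac{W(S)}{W(U)}.$$

*Proof* For the uniform proposal, $W=\mu$ and equality holds. Otherwise, Jensen's inequality gives

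$$\int g(U)^\gamma g(S)\,\pi(dg)\ge\int g(S)^{\gamma+1}\pi(dg)\ge W(S)^{1+1/\gamma}\ge\theta\,W(S).\qquad\square$$

## 3 Interactive search in real time

We now take $M$ threads that share the minima they find, so that the joint state has the form $\mathbf J=(J,\dots,J)$. For $J\subseteq X$ let

$$P_J^n=\Pr(\text{no minimum outside }J\text{ is returned in the first }n\text{ slots}),\qquad \beta_J=\inf_{g\in\mathfrak G}g(B(J)).$$

For a scheme started in state $\mathbf J$, the number $P_J^n$ is the holding probability that (1) bounds. Also, $P_X^n$ is the probability that no global minimum has been found.

The benchmark in [1, Sect. 3.2] is

$$\lambda^*_{\mathbf J}=\prod_{i=1}^M\Big[g_i\big(B(J)\cap\mathfrak C\big)+g_i(\Omega\setminus\mathfrak C)\Big],\tag{2}$$

where $g_i\in\mathfrak G$ is the model of thread $i$ in state $\mathbf J$.

Say that a scheme *samples from $\mathfrak G$* if each thread draws at most one seed per slot and each seed, given the preceding ones, has a law in $\mathfrak G$ or a mixture of such laws. Seeds in the same slot are ordered by thread index. Continuing a search does not count as drawing a seed. The scheme may have any information about the problem.

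**Lemma 2** *Every scheme that samples from $\mathfrak G$ has $P_J^n\ge\beta_J^{nM}$. Moreover, $\beta_J^M\le\lambda^*_{\mathbf J}$. The latter inequality is strict if the models are positive almost everywhere and $\Omega\setminus(B(J)\cup\mathfrak C)$ has positive volume.*

*Proof* At most $nM$ seeds are drawn, and each lies in $B(J)$ with conditional probability at least $\beta_J$. If they all do, no minimum outside $J$ is returned. For the other claims, the $i$-th factor of (2) equals $g_i(B(J))+g_i(\Omega\setminus(B(J)\cup\mathfrak C))$. □

### 3.1 Reactive resource allocation: sharing the unexplored region

The *shared scheme* runs the iteration of Sect. 2.1 on all threads with a common region $U$. Let $U_t$ be this region after slot $t$, with $U_0=\Omega$. Slot $t$ proceeds as follows.

1. The free threads independently draw seeds by step 1 of Sect. 2.1, testing against $U_{t-1}$.
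2. All searches run for one slot.
3. The seeds just drawn are examined in order of thread index. A seed is new if it lies in the region left by its predecessors, and its cell is then removed. Only searches from new seeds are kept, for at most $D$ slots in all.

Thus at most one search is continued in each cell.

The *staged scheme* removes the need to choose $\gamma$ and $D$. Stage $k=1,2,\dots$ lasts $k^{d+2}$ slots. It starts with $U=\Omega$ and all threads free, and runs the shared scheme with $\gamma=D=k$. Its proposal must have *full support*, meaning that every $L^1$-ball centred in $\mathfrak G$ has positive probability. Such a proposal exists for every $\mathfrak G$, because $L^1(\Omega)$ is separable. The staged scheme samples from $\mathfrak G$ and does not depend on $J$.

### 3.2 Analysis

A seed is likely to be new unless $W(U)$ falls sharply during its slot. As long as a target set is unvisited, the total fall is limited. The number of new seeds is limited as well, so the target is unlikely to stay unvisited for long.

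**Theorem 1** *Run the shared scheme. Let $A$ be a Borel union of cells whose complement consists of at most $L$ cells, and suppose $w=W(A)>0$. Let $\theta$ be as in Lemma 1, and let $\sigma=\sigma_M$ be the first slot in which a seed falls in $A$. For all $n\ge1$ and $0<z\le1$,*

$$\Pr(\sigma>n)\le z^{-LD}\Big(1-(1-z)\,\theta\,w^{1/n}\Big)^{nM}.\tag{3}$$

*If $s(x)\le D$ on $A$, a search from $A$ is complete by the end of slot $\sigma+D-1$. For the uniform proposal we also have*

$$\mathbb E\sigma_M\le\frac{\mathbb E\sigma_1}{M}+1+\ln\frac1{\mu(A)}.\tag{4}$$

*Proof* Order the pairs $(t,i)$ of slot and thread lexicographically, and reveal the seeds in this order. Call a pair *productive* if thread $i$ continues a kept search or draws a new seed in slot $t$. Let $\xi_{t,i}$ be the indicator of this event, and let $\rho_{t,i}$ be its conditional probability given all earlier seeds. In the product

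$$Z=\prod_{t=1}^n\prod_{i=1}^M\frac{z^{\xi_{t,i}}}{1-(1-z)\rho_{t,i}},$$

each factor has conditional mean one. Hence $\mathbb EZ=1$.

For $t<\sigma$ we have $A\subseteq U_t$. Put

$$q_t=\theta\,W(U_t)/W(U_{t-1})\in(0,1].$$

If thread $i$ continues a search in slot $t$, then $\rho_{t,i}=1$. Otherwise $\rho_{t,i}=\nu_{U_{t-1}}(S)$, where $S\supseteq U_t$ is the region left by its predecessors. By Lemma 1, in both cases

$$\rho_{t,i}\ge q_t\qquad(t<\sigma).\tag{5}$$

This inequality holds on each sample path, so it does not matter that $q_t$ depends on later draws in the slot.

On $\{\sigma>n\}$ we have $\prod_{t\le n}q_t=\theta^nW(U_n)\ge\theta^nw$. Two applications of the arithmetic-geometric mean inequality give

$$\prod_{t=1}^n\big(1-(1-z)q_t\big)\le\Big(1-\frac{1-z}n\sum_{t=1}^nq_t\Big)^n\le\big(1-(1-z)\theta w^{1/n}\big)^n.$$

On the same event, at most $L$ seeds in the first $n$ slots are new, and each accounts for at most $D$ productive pairs. Therefore

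$$Z\ge z^{LD}\big(1-(1-z)\theta w^{1/n}\big)^{-nM}\quad\text{on }\{\sigma>n\}.$$

Markov's inequality proves (3). The first seed in $A$ is new, so its search is kept. This proves the second claim.

Now use the uniform proposal. Every slot before $\sigma$ contains a productive pair, so $\sigma\le LD+1$. Let $V$ count the productive pairs up to and including the first seed in $A$. Given the past, each new seed is uniform on the current region. The new seeds up to the first one in $A$ thus have the same law as the seeds of a single thread. That thread finishes each kept search before drawing again, so $\mathbb EV\le\mathbb E\sigma_1$.

Whether a pair comes after the first seed in $A$ is determined by earlier seeds. We may therefore replace $\xi$ by $\rho$ in computing $\mathbb EV$. Using (5) and $q\ge1+\ln q$, we get

$$\mathbb EV\ge M\,\mathbb E\sum_{t<\sigma}q_t\ge M\big(\mathbb E\sigma-1+\ln\mu(A)\big),$$

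which proves (4). □

We can now show that the lower bound of Lemma 2 is the exact rate.

**Theorem 2** *Let $\mathfrak G$ be any class of densities, and run the staged scheme with a proposal of full support. Suppose that either*

*(i) Assumption 2 holds and every stage uses the basin partition, or*

*(ii) Assumption 3 holds and stage $k$ uses the grid of mesh $1/k$.*

*Then for every $M\ge1$ and every $J\subseteq X$,*

$$\lim_{n\to\infty}(P_J^n)^{1/n}=\beta_J^M\le\lambda^*_{\mathbf J}.$$

*No scheme that samples from $\mathfrak G$ has a smaller lower limit. In particular, the probability of missing the global optimum decays with the optimal factor $\big(1-\sup_{g\in\mathfrak G}g(B(X^*))\big)^M$ per slot.*

*Proof* By Lemma 2 it suffices to bound the upper limit. Put $A=\Omega\setminus B(J)$ and $p=\sup_gg(A)=1-\beta_J$. We may assume $p>0$.

Let $A_k$ be the union of the cells of stage $k$ that are contained in $A\cap\{s\le k\}$, and let $L_k$ be the number of other cells. In case (i), $A_k=A$ and $L_k\le2|X|$ for $k>\bar n$. In case (ii), $L_k=O(k^d)$, and by Assumption 3 almost every point of $A$ lies in $A_k$ for all large $k$. In both cases $g(A_k)\to g(A)$ for every $g\in\mathfrak G$.

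Let $\|\cdot\|_m$ be the norm of $L^m(\pi)$, and put $\theta_k=\|g(A_k)\|_k\le p$. For fixed $m$, monotonicity of these norms and dominated convergence give

$$\liminf_k\theta_k\ge\lim_k\|g(A_k)\|_m=\|g(A)\|_m.$$

As $m\to\infty$, the right side tends to the essential supremum of $g(A)$ under $\pi$. This equals $p$, since $g\mapsto g(A)$ is continuous and $\pi$ has full support. Hence $\theta_k\to p$.

Put $n_k=k^{d+2}$ and $m_k=n_k-k+1$. If a seed falls in $A_k$ during the first $m_k$ slots of stage $k$, that stage returns a minimum outside $J$. Fix $z\in(0,1)$ and apply (3) with $w=\theta_k^k$. For large $k$, the probability $e_k$ that stage $k$ returns no such minimum satisfies

$$e_k\le z^{-kL_k}\Big(1-(1-z)\theta_k^{1+k/m_k}\Big)^{m_kM}.$$

Since $kL_k/n_k\to0$, $k/m_k\to0$ and $m_k/n_k\to1$,

$$\limsup_k e_k^{1/n_k}\le\big(1-(1-z)p\big)^M.$$

The stages are independent, and those finished by slot $n$ cover $n-o(n)$ slots. Thus $\limsup_n(P_J^n)^{1/n}\le(1-(1-z)p)^M$. Letting $z\downarrow0$ completes the proof. □

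**Remark** Theorem 2 is asymptotic. When $\beta_J^M<\lambda^*_{\mathbf J}$ it improves (1) by a factor exponential in $n$, but we do not claim that the staged scheme satisfies (1) for small $n$. With grids in high dimension, the initial delay can be very long. If $B(J)$ is supplied in advance and Assumption 2 holds, a bound for all $n>\bar n$ is immediate. Draw all seeds from one model $g$ and keep the searches that start outside $B(J)$; then $P_J^n\le g(B(J))^{M(n-\bar n)}$. Theorem 2 reaches the best of these rates for all $J$ simultaneously, without being given $B(J)$.

### 3.3 Optimal dependence on the number of threads

We now lift the restriction on seeds. Fix integers $N,D\ge1$ and $\varepsilon\in(0,1)$. Let $\mathcal I$ be the set of problems on $\Omega=(0,1)^d$, each consisting of an objective and a local search, such that

$$|X|\le N,\qquad\mu(B(X^*))\ge\varepsilon,\qquad s(x)\le D\ \text{ for all }x.$$

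An *admissible* scheme runs at most $M$ searches in each slot and advances each of them by one slot. It may suspend and resume searches, choose seeds in any randomized and correlated way, and know $N,\varepsilon,D$. It learns about the problem only through its searches. After each slot it sees the points visited and their objective values, the basin-partition cell of each seed, and the minimum and basin of each completed search.

Let $\tau$ be the first slot in which a search returns a point of $X^*$. The *uniform scheme* is the shared scheme with the uniform proposal and the basin partition. It is admissible. On $\mathcal I$ it completes every kept search, so it needs none of $N,\varepsilon,D$.

Define

$$\Lambda=\ln\Big(1+\frac1{\varepsilon M}\Big),\qquad y=\frac{M\Lambda}N,\qquad b=\frac\Lambda{\ln(2+y)},$$

$$\Psi=D+\frac{D\min\{N,1/\varepsilon\}}M+\min\{N,b\}.$$

**Theorem 3** *(a) Let $1\le n\le N$ and $r=\varepsilon^{1/n}$. Every admissible scheme satisfies*

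$$\sup_{\mathcal I}\Pr(\tau>n+D-1)\ge(1-r)^{nM},$$

*and the uniform scheme satisfies*

$$\sup_{\mathcal I}\Pr(\tau>n+D-1)\le e\Big(\frac{nM}{1-r}\Big)^{2ND}(1-r)^{nM}.$$

*(b) There are absolute constants $c,C>0$ such that, for all $N,\varepsilon,D,M$, every admissible scheme has $\sup_{\mathcal I}\mathbb E\tau\ge c\Psi$, and the uniform scheme has $\sup_{\mathcal I}\mathbb E\tau\le C\Psi$.*

*Proof* We prove the upper bounds first and then construct hard problems.

**Step 1: upper bound in (a).** Apply Theorem 1 with $A=B(X^*)$, $L=2N$ and $z=(1-r)/(nM)$. The bound follows from $1-(1-z)r\le(1-r)(1+1/(nM))$.

**Step 2: upper bound in (b).** Keep the notation of Theorem 1, so that $q_t=\mu(U_t)/\mu(U_{t-1})$. Let $R$ count the new seeds up to and including the first one in $A$. Then $R\le2N+1$. Each of these seeds lies in $A$ with conditional probability at least $\varepsilon$, so $\mathbb ER\le1/\varepsilon$.

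Call a slot *open* if at least $M/2$ threads draw seeds in it. At most $2RD/M$ slots before $\sigma$ are not open. If $F$ counts the open slots before $\sigma$, then

$$\tau\le D+2RD/M+F.\tag{6}$$

We bound $F$ in three ways. First, the first seed of each such slot is new, so $F\le2N$. Second, until $A$ is hit, each open slot misses it with conditional probability at most $e^{-\varepsilon M/2}\le(1+\varepsilon M/2)^{-1}$. Hence $\mathbb EF\le2/(\varepsilon M)$.

For the third bound, an open slot $t\le\sigma$ with $\mu(U_{t-1})\le\varepsilon M$ misses $A$ with conditional probability at most $e^{-1/2}$. The expected number of these slots before $\sigma$ is less than 2. All but at most one of the other open slots before $\sigma$ belong to

$$\mathcal S=\{t<\sigma:\ t\text{ is open and }\mu(U_t)>\varepsilon M\}.$$

Since every $q_t\le1$ and $\varepsilon M\ge e^{-\Lambda}$, we have $\prod_{t\in\mathcal S}q_t\ge e^{-\Lambda}$. Thus $\sum_{t\in\mathcal S}q_t\ge\varphi(|\mathcal S|)$, where $\varphi(x)=xe^{-\Lambda/x}$ and $\varphi(0)=0$.

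As in the proof of (4), $\mathbb ER$ is the expected sum of $\rho_{t,i}$ over the pairs that draw a seed, up to the first seed in $A$. The function $\varphi$ is convex, so (5) and Jensen's inequality give, with $x=\mathbb E|\mathcal S|$,

$$3N\ge\mathbb ER\ge\frac M2\,\mathbb E\sum_{t\in\mathcal S}q_t\ge\frac M2\,\varphi(x).$$

If $x>2b$, then $e^{\Lambda/x}\le\sqrt{2+y}$, and so $x\le6(N/M)\sqrt{2+y}$. For $y\le2$ this is at most $12N/M$. For $y>2$ we have $N/M=\Lambda/y\le2\Lambda/(2+y)$, so it is at most $12\Lambda/\sqrt{2+y}\le12b$. In all cases,

$$\mathbb EF\le3+12\max\{N/M,\,b\}.$$

Use the second bound when $1/\varepsilon\le N$, and the smaller of the other two otherwise. Together with (6), this gives $\mathbb E\tau\le C\Psi$.

**Step 3: a family of problems.** Cut $\Omega$ along the first coordinate into $K$ slabs of equal width, and give each slab a label in $\{0,\dots,N\}$. For each label $i$ that occurs, choose a *host* slab with that label and let $x_i$ be its centre. Put $v_0=-2$, $v_i=-1$ for $i\ge1$, and

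$$f(x)=\min\Big\{x^{(1)},\ \min_i\big(v_i+6K\|x-x_i\|\big)\Big\}.$$

The $i$-th cone is at least 1 outside its host, so it affects $f$ on $\Omega$ only there. A local minimum of $f$ is a local minimum of an active term. The local minima are therefore exactly the $x_i$, and $x_0$ is the global one if label 0 occurs.

A search started in a slab with label $i$ stays at its seed for time $(D-\frac12)T_0$ and then returns $x_i$. Each basin is thus a single cell. If label 0 occurs and $\sigma$ is the first slot with a seed of that label, then $\tau\ge\sigma+D-1$.

In Steps 4 and 5 the labels are independent with a law $(p_i)$ such that $p_0>\varepsilon$, and each host is the leftmost slab with its label. As $K\to\infty$, this random problem belongs to $\mathcal I$ with probability tending to one. The scheme may act arbitrarily after an observation that is impossible in $\mathcal I$.

Call a label *seen* once a seed has fallen in a slab carrying it. After each slot, tell the scheme which slabs carry each seen label. This determines everything it is entitled to observe. Given this information, the labels of the remaining slabs are independent, with law $(p_i)$ conditioned on being unseen.

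We can therefore generate the seen labels from an independent sequence $Y_1,Y_2,\dots$ with law $(p_i)$. If the scheme places seeds in $m\le M$ distinct remaining slabs, read the sequence onward until $m$ entries have appeared that were unseen at the start of the slot, counting repetitions. These entries are the labels of the $m$ slabs. After each slot, the seen labels are exactly those read so far.

**Step 4: lower bound in (a).** Take $u\in(r,1)$, $p_0=u^n$, and $p_j=u^{j-1}(1-u)$ for $1\le j\le n$. If the seen labels are $1,\dots,j$ with $0\le j<n$, an unseen entry equals $j+1$ with probability $1-u$. So, with conditional probability at least $(1-u)^M$, the next slot adds no label other than $j+1$.

It follows that $\Pr(\sigma>n)\ge(1-u)^{nM}$. Let $K\to\infty$ and then $u\downarrow r$.

**Step 5: the term $\min\{N,b\}$.** Let $n=\lfloor\min\{N,b\}/20\rfloor$. Since $\tau\ge1$, we may assume $n\ge1$. Then $\Lambda\ge20\ln2$. Put

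$$\ell=\min\Big\{M,\Big\lfloor\frac{N-1}n\Big\rfloor\Big\},\qquad Q=1+\Big\lceil\frac{64M}\ell\Big\rceil,\qquad a_j=MQ^j.$$

We have $\lfloor(N-1)/n\rfloor\ge N/(2n)$ and $2n\le\Lambda$, so $M/\ell\le2+y$. Hence $Q\le66(2+y)\le(2+y)^8$ and $Q^n\le e^{2\Lambda/5}$. With $p_0=2\varepsilon$,

$$p_0a_n\le\frac{2e^{2\Lambda/5}}{e^\Lambda-1}<\frac18.\tag{7}$$

For each $0\le j<n$, create a layer of $\ell$ labels, each of probability $1/(8a_j)$. The layers have total probability less than $1/4$. Give the remaining probability to one further label. This uses $n\ell+1\le N$ nonzero labels.

Call the block of positions $(a_j,a_{j+1}]$ *rich* if at least $M$ of its entries carry labels absent from $Y_1,\dots,Y_{a_j}$. The expected number of labels of layer $j$ among those first $a_j$ entries is at most $\ell/8$. With probability at least $3/4$, at least half of the layer is therefore absent. In that case the count defining richness is conditionally binomial with mean at least

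$$a_j(Q-1)\cdot\frac\ell2\cdot\frac1{8a_j}\ge4M.$$

By Chebyshev's inequality, this count is below $M$ with probability at most $4/9$. Each block is thus rich with probability at least $3/8$.

By (7), the event $E$ that label 0 is absent from $Y_1,\dots,Y_{a_n}$ has probability at least $7/8$. Suppose $E$ holds and $\sigma<\infty$. Then the reading must pass position $a_n$. If block $j$ is rich, the slot that reads position $a_j+1$ stops reading within that block. Distinct rich blocks give distinct slots, all before $\sigma$.

On $E$, therefore, $\sigma$ is at least the number of rich blocks. Consequently

$$\mathbb E\min\{\sigma,n\}\ge n\Big(\frac38-\frac18\Big)=\frac n4.$$

For large $K$, some problem in $\mathcal I$ has $\mathbb E\tau\ge n/5\ge\min\{N,b\}/200$.

**Step 6: the other two terms.** Let $h=\min\{N+1,\lfloor1/\varepsilon\rfloor\}\ge\frac12\min\{N,1/\varepsilon\}$, and take $K$ divisible by $h$. Split the slabs into $h$ fixed groups of equal size, with one label per group. Choose the host uniformly in each group, and independently give label 0 to a uniformly chosen group $G$. No extra information is given to the scheme in this step. Every such problem lies in $\mathcal I$ and has $\tau\ge D$.

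Put $n=\lfloor Dh/(2M)\rfloor$. Compare the actual run with the run that has the same hosts and internal randomness but $v_0=-1$. The comparison run is independent of $G$ and completes at most $nM/D\le h/2$ searches in $n$ slots. It therefore completes one in $G$ with probability at most $1/2$.

The two runs agree until a search is completed in $G$ or a seed is placed in the host of $G$. Until one of these events occurs, the observations do not depend on the position of that host among the $K/h$ slabs of $G$. The probability that the host is seeded first, within $n$ slots, is thus at most $nMh/K$. Hence

$$\Pr(\tau>n)\ge\frac12-\frac{nMh}K.$$

Since $\mathbb E\tau\ge(n+1)\Pr(\tau>n)$, for large $K$ some problem has $\mathbb E\tau\ge Dh/(5M)$. Each of the three terms of $\Psi$ is now at most an absolute constant times $\sup_{\mathcal I}\mathbb E\tau$, which proves (b). □

**Remark** The three terms of $\Psi$ are the length of one search, the work shared among the threads, and the rounds needed to expose a small basin hidden by larger ones. The last term is not multiplied by $D$, because a cell is removed as soon as its first slot ends. The hard problems use the freedom that Assumption 1 leaves to the local search. We claim no lower bound for a particular method such as gradient descent.

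## 4 Numerical illustration

The values below are computed from the formulas above. They are not simulation results.

### 4.1 A restricted class of models

Let $\Omega=(0,1)$ and $\mathfrak G=\{1+a(2x-1):|a|\le1\}$. Suppose that search times are bounded, $B(X^*)=[\frac12,1)$ and $B(X^*)\cap\mathfrak C=[\frac12,\frac35]$.

Every model gives the last set mass at most $0.11$. For $J=X$, formula (2) therefore gives $\lambda^*_{\mathbf J}\ge0.89^M$, whichever models the threads select. Theorem 2 gives the factor $\beta_X^M=0.25^M$. The decay exponent is more than eleven times that of (1).

### 4.2 A small global basin

Let $N=100$, $D=5$, $\varepsilon=10^{-12}$ and $M=10^4$. Theorem 3(a) with $n=2$ shows that every admissible scheme has worst-case failure probability above $0.98$ after 6 slots.

For the uniform scheme, take $n=7$ in (3) and put $m=nM\varepsilon^{1/n}\approx1351.5$ and $z=1000/m$. The failure probability after 11 slots is at most

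$$\exp\big(1000-m+1000\ln(m/1000)\big)<10^{-21}.$$

In the same time, independent uniform seeds reach a basin of volume $\varepsilon$ with probability at most $1.1\times10^{-7}$.

## 5 Conclusions

We have replaced the rate $\lambda^*_{\mathbf J}$ of [1] by $(\inf_{g\in\mathfrak G}g(B(J)))^M$, which no scheme sampling from $\mathfrak G$ can improve. This asymptotic rate is attained under the hypotheses of [1]. Under Assumption 3 it is also attained without basin information or bounded search times.

With unrestricted seeds, known basins and bounded search times, sharing the unexplored region gives the minimax expected time up to absolute constants. For $n\le N$ it also gives the exact exponent in $M$ of the minimax failure probability. All of these results count only the time of local searches. The acceptance test draws $1/W(U)$ candidates on average, and the optimal rates when this work is charged remain open.
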